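\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{The Fate of Trust: A Short Proof for the Symmetric $N$-Player Trust Game in Infinite Well-Mixed Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the symmetric $N$-player Trust Game, every individual acts both as an investor and as a trustee. Lim and Masuda found that imitation by the Fermi rule does not sustain trust in an infinite well-mixed population, however nonlinear the payoffs are. They examined the equilibria on the vertices, edges, faces and interior of the state space in turn, and supported global convergence numerically. We give a shorter, self-contained proof that also establishes the convergence. The equilibria and their stability follow from the signs of two payoff differences, with one threshold point left unclassified, as in the original analysis. A single Lyapunov function shows that the frequency of investment has a finite time integral whenever both untrustworthy strategies are initially present. Every such trajectory, and so every interior one, converges to a stable equilibrium without investment. The proof covers all group sizes, all positive values of the nonlinearity parameter and the selection strength, and all productivities $0<r<1$.
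\end{abstract}

\section{Introduction}

\subsection{Evolution of Trust in Groups}

An investor who trusts a partner creates a surplus, but risks that the partner keeps it. The Trust Game models this dilemma, and several versions of it for groups have been studied. The first has one type of investor and two types of trustee \cite{Abbass}. A later one lets investors decline to invest and keeps the roles fixed \cite{LMasym}. In the symmetric $N$-player Trust Game (SNTG) of Lim and Masuda \cite{LM}, each individual takes both roles, as in the symmetric 2-player game \cite{LimCapraro}.

The main analytical result of \cite{LM} is that investment does not evolve in the infinite well-mixed SNTG, whether joint investments have diminishing or increasing returns. This sets the game apart from the Public Goods Game, where nonlinear returns of the same form can maintain cooperation \cite{Hauert}. Our aim is to prove this result by a short argument.

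\subsection{Existing Analyses and Rationale for a New Proof}

\subsubsection{Case-by-Case Analysis}

The state space of the SNTG is a tetrahedron. Appendices F--I of \cite{LM} go through its four vertices, six edges, four faces and interior, using Jacobians and explicit identities for the Fermi function. This identifies the equilibria and their linear stability. It does not by itself determine where trajectories end, and convergence is illustrated there by numerical integration.

To exclude equilibria from the faces and the interior, Lim and Masuda show that untrustworthy strategies gain on their trustworthy counterparts. We take this observation from them, and prove it afresh with a rate.

\subsubsection{Dominance Arguments}

Following the ratio of two frequencies is the classical way to eliminate a strictly dominated strategy \cite{Nachbar,SamuelsonZhang}; see \cite{Viossat} for a survey. Trustworthiness is only weakly dominated, because it costs nothing when nobody invests. For replicator dynamics in matrix games, integrating the growth rate of such a ratio shows that either a weakly dominated strategy or the strategies that expose its weakness must vanish \cite[Ch.~3]{Weibull}. Our convergence proof is an adaptation of that idea.

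Two other results on replicator dynamics are close to ours. In generic games of perfect information, interior trajectories lead to Nash play \cite{CressmanSchlag}. In 2-player games with two roles and two actions per role, a conserved quantity reduces the dynamics to two dimensions \cite{GHS}. These results do not cover the SNTG, in which payoffs are nonlinear in the frequencies and growth rates are nonlinear in the payoffs. Our proof invokes none of them.

\subsection{Contributions}

For the infinite well-mixed SNTG with positive selection strength, this paper provides:
\begin{itemize}
\item A derivation of the equilibria and of the stability statements of \cite{LM} from two payoff differences, with no differentiation of the Fermi dynamics.
\item A Lyapunov function, from which we prove convergence to a stable equilibrium without investment whenever both untrustworthy strategies are initially present.
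\item An extension, by the same proof, to any positive investment values and any odd, continuously differentiable imitation function with positive derivative.
\end{itemize}
Table~\ref{tab} compares the two proofs. We do not treat the simulations and approximations for networks in \cite{LM}.

\begin{table}[t]
\caption{Comparison of the two analyses of the well-mixed SNTG.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Ref.~\cite{LM} & This paper\\
\hline\hline
Expected payoffs & Multinomial sums and limits & Linearity of expectation\\
\hline
Equilibria & Vertices, edges, faces and interior in turn & Strategies present earn equal payoffs\\
\hline
Stability & Jacobians, case by case & Sign of an absent strategy's advantage\\
\hline
Global convergence & Numerical & One Lyapunov function\\
\hline
\end{tabular}
\end{table}

\section{Model}

\subsection{Strategies}

We use the model of \cite{LM}. A strategy prescribes investing ($i$) or not ($n$) in the investor role, and being trustworthy ($t$) or untrustworthy ($u$) in the trustee role. The strategy set is $\mathcal S=\{it,iu,nt,nu\}$. A group has $N_I\ge1$ investors and $N_T\ge1$ trustees. We write $N=N_I+N_T$ and $p_I=N_I/N$.

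\subsection{Payoffs}

The joint value of $k$ investments is $f(k)=1+w+\dots+w^{k-1}$, with $f(0)=0$, where $w>0$ is the nonlinearity parameter. If $k$ investors invest and $\ell$ trustees are trustworthy, the four actions earn
\begin{equation}
\Pi_i=\frac{\ell}{N_T}\left[1+r\frac{f(k)}{k}\right]-1,\qquad
\Pi_n=0,\qquad
\Pi_t=r\frac{f(k)}{N_T},\qquad
\Pi_u=\frac{f(k)}{N_T},
\label{eq:group}
\end{equation}
where $0<r<1$ is the relative productivity of prosocial play.

\subsection{Well-mixed Populations}

The state is the vector $y=(y_{it},y_{iu},y_{nt},y_{nu})$ of frequencies. It lies in the simplex $\triangle^3$, whose vertices are called IT, IU, NT and NU. The frequencies of investing and of trustworthy players are
\[
x=y_{it}+y_{iu}\qquad\text{and}\qquad q=y_{it}+y_{nt}.
\]

\subsubsection{Expected Payoffs}

Group members are sampled independently. The expected payoff $P_s$ of strategy $s$ gives weight $p_I$ to the investor role and weight $1-p_I$ to the trustee role. The gain $A$ from investing and the gain $B$ from being untrustworthy are
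\begin{align}
A&\equiv P_{it}-P_{nt}=P_{iu}-P_{nu}=p_I\left\{q\,[1+rv(x)]-1\right\},\label{eq:A}\\
B&\equiv P_{iu}-P_{it}=P_{nu}-P_{nt}=p_I(1-r)\,x\,v(x),\label{eq:B}
\end{align}
where
\begin{equation}
v(x)=\frac1{N_I}\sum_{j=0}^{N_I-1}(1-x+wx)^j .
\label{eq:v}
\end{equation}
These formulas are derived in Appendix~\ref{app:payoffs}. The polynomial $v$ is positive on $[0,1]$, and $v(0)=1$. At $x=0$ we have $P_{nt}=P_{nu}=0$.

\subsubsection{Fermi Dynamics}

Imitation by the Fermi rule with selection strength $\beta$ gives
\begin{equation}
\dot y_s=y_s\,g_s,\qquad
g_s=\sum_{s'\in\mathcal S}y_{s'}\,\phi(P_s-P_{s'}),\qquad
\phi(z)=\tanh\frac{\beta z}{2}.
\label{eq:dyn}
\end{equation}
We take $\beta>0$, since nothing moves at $\beta=0$. Because $\phi$ is odd, $\sum_s y_s$ is conserved. Because $\dot y_s$ is proportional to $y_s$, a positive frequency stays positive and a zero frequency stays zero. Solutions therefore exist in $\triangle^3$ for all times $\tau\ge0$.

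We call an equilibrium \emph{stable} if it is Lyapunov stable in $\triangle^3$ and its Jacobian has no eigenvalue with positive real part. We call it \emph{unstable} if it is not Lyapunov stable and its Jacobian has a positive eigenvalue. Each notion implies its counterpart in \cite{LM}, which refers to eigenvalues alone.

\section{Results}

\subsection{Well-mixed Populations}

On the NT--NU edge, where $x=0$, Eq.~\eqref{eq:A} becomes $A=p_I[r-(1+r)y_{nu}]$. The part of this edge on which investing makes a loss is thus
\[
E=\left\{y\in\triangle^3:\ x=0,\ \frac{r}{1+r}<y_{nu}\le1\right\}.
\]
We call the point with $x=0$ and $y_{nu}=r/(1+r)$ the \emph{threshold point}.

\begin{theorem}\label{thm}
Let $N_I,N_T\ge1$, $0<r<1$, $w>0$ and $\beta>0$. Then Eq.~\eqref{eq:dyn} has the following properties.
\begin{enumerate}
\item[(a)] Every trajectory with $y_{iu}(0)>0$ and $y_{nu}(0)>0$, and in particular every interior trajectory, converges to a point of $E$. Along it, the frequency of investment and the population's mean payoff tend to $0$.
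\item[(b)] The equilibria are exactly the points of the NT--NU edge, the vertices IT and IU, and the interior points of the IT--NU and IU--NT edges that satisfy, respectively,
\begin{align}
x+(2r-1)\,x\,v(x)&=1,\label{eq:itnu}\\
[r+(1-2r)x]\,v(x)&=x.\label{eq:iunt}
\end{align}
In $(0,1)$, Eq.~\eqref{eq:itnu} has exactly one solution if $r>1/2$ and none otherwise, and Eq.~\eqref{eq:iunt} has at most finitely many.
\item[(c)] Every point of $E$ is stable. Every equilibrium that is neither in $E$ nor the threshold point is unstable.
\end{enumerate}
\end{theorem}

The three parts are proved in Appendices~\ref{app:conv}, \ref{app:eq} and \ref{app:stab}, from the estimates in Appendix~\ref{app:est}. The proofs of (b) and (c) do not use (a), and they replace Appendices F--I of \cite{LM}.

The theorem makes two phrases of \cite{LM} precise. First, convergence is stated there for all trajectories, but some boundary states must be excluded, and neither condition in (a) can be dropped. A trajectory with $y_{nu}(0)=0$ never approaches $E$. If $r>1/2$, a trajectory that starts on the IT--NU edge between IT and the solution of Eq.~\eqref{eq:itnu} has $P_{it}>P_{nu}$ and converges to IT. Second, the main text of \cite{LM} describes the whole interiors of the IT--NU and IU--NT edges as unstable equilibria. What its appendix proves, in agreement with (b) and (c), is that the equilibria lying on these edges are unstable.

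\subsection{Analytical Insights}

Investment can grow for a long time, so $x$ is not a Lyapunov function. Its growth, however, requires trustworthy players, and investment is what makes them lose ground. To balance these effects we set
\begin{equation}
R=\frac{y_{it}}{y_{iu}}+\frac{y_{nt}}{y_{nu}},\qquad
L=cR-\ln y_{nu}\ \ge 0 .
\label{eq:L}
\end{equation}
The ratios in $R$ are the reciprocals of those used in \cite{LM}. The term $-\ln y_{nu}$ is the usual relative entropy for the vertex NU \cite{HS}. It can rise at a rate of at most a multiple of $xq$, whereas $R$ falls at a rate of at least a multiple of $xq$. For a suitable constant $c>0$ these terms cancel, leaving
\begin{equation}
\dot L\le-\phi(p_I)\,x .
\label{eq:Ldot}
\end{equation}
Under the conditions of (a), the total amount of investment $\int_0^\infty x\,d\tau$ is therefore finite. The state moves at a speed of at most a multiple of $x$, so it travels a finite distance and converges.

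\subsection{Robustness}

Apart from the count of solutions of Eq.~\eqref{eq:itnu}, the proof uses only that $v$ is a positive polynomial on $[0,1]$ with $v(0)=1$, and that $\phi$ is odd and continuously differentiable with $\phi'>0$. Theorem~\ref{thm} thus holds for every such $\phi$, including $\phi(z)=z$, which gives replicator dynamics.

It also holds for any investment values with $f(0)=0$, $f(1)=1$ and $f(k)>0$ for $k\ge2$, with $v$ given by Eq.~\eqref{eq:share} below. The exception is uniqueness in Eq.~\eqref{eq:itnu}, for which we also assume that $f$ is nondecreasing.

\section{Discussion}

We have recovered the well-mixed result of Lim and Masuda from two payoff differences, and proved the convergence that they observed for all initial states containing both untrustworthy strategies. The proof shows why nonlinearity cannot rescue trust. It changes the value of an investment, but an investor facing only untrustworthy trustees still loses the stake. Likewise, a trustee who receives an investment still does better by keeping it. The parameter $w$ therefore affects the constant $c$ in Eq.~\eqref{eq:L}, but not the validity of Eq.~\eqref{eq:Ldot}.

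The argument relies on independent sampling, which makes a player's payoff in one role independent of its action in the other. This property fails on networks, where the simulations of \cite{LM} show that trust can persist. Finite populations and mutation are also outside the scope of the theorem.

\appendices
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Derivation of Eqs.~\eqref{eq:A}--\eqref{eq:v}}\label{app:payoffs}

Let $M$ be the number of investments in a random group, and credit each investing investor with the share $f(M)/M$. The expected share of a player who invests is
\begin{equation}
v(x)\equiv\mathbb E\,\frac{f(K+1)}{K+1},\qquad K\sim\mathrm{Binomial}(N_I-1,x).
\label{eq:share}
\end{equation}
This is a polynomial, positive on $[0,1]$, with $v(0)=f(1)=1$. The shares add up to $f(M)$, and each investor invests with probability $x$, so
\begin{equation}
\mathbb E f(M)=N_I\,x\,v(x).
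\label{eq:total}
\end{equation}
The trustees are independent of the investors, and $\mathbb E[\ell/N_T]=q$. By Eq.~\eqref{eq:group}, the actions $i$, $n$, $t$ and $u$ have expected payoffs $q(1+rv)-1$, $0$, $rN_Ixv/N_T$ and $N_Ixv/N_T$. Since $(1-p_I)N_I/N_T=p_I$, weighting the roles gives Eqs.~\eqref{eq:A} and \eqref{eq:B}.

For the closed form, put the investors in a row. One who invests adds $w^a$ to $f(M)$, where $a$ is the number of investing predecessors. An investor with $j$ predecessors thus adds $x(1-x+wx)^j$ on average. Summing over $j$ and comparing with Eq.~\eqref{eq:total} gives the polynomial identity \eqref{eq:v}.

\section{Elementary Estimates}\label{app:est}

All payoff differences on $\triangle^3$ lie in a compact interval $[-D,D]$. Let $\mu>0$ be the minimum of $\phi'$ on it. The mean value theorem, applied to each term of $g_s-g_{s'}$, gives
\begin{equation}
g_s-g_{s'}\ge\mu\,(P_s-P_{s'})\qquad\text{whenever }P_s\ge P_{s'}.
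\label{eq:mono}
\end{equation}
It also gives $\phi(B)\ge\mu B$. With $\kappa=\mu p_I(1-r)\min_{[0,1]}v>0$, Eq.~\eqref{eq:B} then yields
\begin{equation}
g_{iu}-g_{it}\ge\kappa x,\qquad g_{nu}-g_{nt}\ge\kappa x,\qquad \phi(B)\ge\kappa x .
\label{eq:kappa}
\end{equation}

There are also constants $C,\Lambda>0$ such that, throughout $\triangle^3$,
\begin{align}
\phi(A)&\le-\phi(p_I)+Cq,\label{eq:C}\\
\|\dot y\|_1&\le\Lambda x.\label{eq:speed}
\end{align}
Equation~\eqref{eq:C} holds because $A=-p_I+p_I(1+rv)q$, $v$ is bounded, and $\phi$ is odd and Lipschitz on $[-D,D]$. For Eq.~\eqref{eq:speed}, note that the vector field is Lipschitz and vanishes on the NT--NU edge, where $P_{nt}=P_{nu}$. The $\ell^1$ distance from $y$ to that edge is $2x$.

\section{Convergence: Proof of Theorem~\ref{thm}(a)}\label{app:conv}

The frequencies $y_{iu}$ and $y_{nu}$ remain positive. Hence $x>0$, and $R$ and $L$ are defined, at all times. We take $c=C/\kappa$ in Eq.~\eqref{eq:L}.

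\textit{(Proof that the limit exists):}
By Eq.~\eqref{eq:kappa} and $R\ge y_{it}+y_{nt}=q$,
\[
\dot R=-\frac{y_{it}}{y_{iu}}(g_{iu}-g_{it})-\frac{y_{nt}}{y_{nu}}(g_{nu}-g_{nt})\le-\kappa xR\le-\kappa xq .
\]
By $B\ge0$ and Eq.~\eqref{eq:C},
\[
-g_{nu}=y_{it}\,\phi(A-B)+y_{iu}\,\phi(A)-y_{nt}\,\phi(B)\le x\,\phi(A)\le-\phi(p_I)\,x+Cxq .
\]
Therefore $\dot L=c\dot R-g_{nu}\le-\phi(p_I)x$, which is Eq.~\eqref{eq:Ldot}. Since $L\ge-\ln y_{nu}\ge0$, we obtain
\begin{equation}
\int_0^\infty x\,d\tau\le\frac{L(0)}{\phi(p_I)}
\qquad\text{and}\qquad y_{nu}\ge e^{-L(0)} .
\label{eq:bounds}
\end{equation}
By Eq.~\eqref{eq:speed}, $\dot y$ is integrable, so $y$ converges to a point $y^*$. As $x$ is integrable and convergent, its limit is $0$. Only $nt$ and $nu$ can be present at $y^*$, so the mean payoff tends to $0$.

\textit{(Proof that the limit lies in $E$):}
By Eq.~\eqref{eq:bounds}, the positive ratio $y_{iu}/y_{nu}$ tends to $0$. By Eq.~\eqref{eq:mono}, it increases whenever $A>0$. Thus $A$ cannot be positive at all large times, and in particular $A(y^*)\le0$.

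Suppose that $A(y^*)=0$. Then $y^*$ is the threshold point, so $y_{nt}y_{nu}\to r/(1+r)^2>0$. Both $A$ and $B$ tend to $0$, and hence so does every $g_s$. Consequently $\dot y_{it}$, $\dot y_{iu}$ and $\dot x$ are $o(x)$ as $\tau\to\infty$. By Eq.~\eqref{eq:kappa},
\[
\dot q=\dot y_{it}-y_{nt}\left[y_{it}\,\phi(A)+y_{iu}\,\phi(A+B)+y_{nu}\,\phi(B)\right]
\le-\kappa\,y_{nt}y_{nu}\,x+o(x).
\]
It follows that
\[
\dot A=p_I[1+rv(x)]\,\dot q+p_I\,rq\,v'(x)\,\dot x\le-p_I\kappa\,y_{nt}y_{nu}\,x+o(x),
\]
which is negative at all large times. So $A$ eventually decreases strictly to its limit $0$, and is positive at all large times. This was excluded above. Hence $A(y^*)<0$, that is, $y^*\in E$. \hfill$\blacksquare$

\section{Equilibria: Proof of Theorem~\ref{thm}(b)}\label{app:eq}

At an equilibrium, every strategy present has $g_s=0$, so these strategies earn equal payoffs by Eq.~\eqref{eq:mono}. Conversely, a state in which the strategies present earn equal payoffs is an equilibrium by Eq.~\eqref{eq:dyn}. This includes all vertices and all states with $x=0$.

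Consider an equilibrium with $x>0$ that is not a vertex. Since $B>0$, it contains at most one of $it$ and $iu$, and at most one of $nt$ and $nu$. It thus consists of one investing and one non-investing strategy. By Eqs.~\eqref{eq:A} and \eqref{eq:B}, the former earns more than the latter by
\[
\begin{array}{ll}
A=p_I\,rv & \text{on IT--NT, where } q=1,\\[2pt]
A=-p_I & \text{on IU--NU, where } q=0,\\[2pt]
A-B=p_I\,[x+(2r-1)xv-1] & \text{on IT--NU, where } q=x,\\[2pt]
A+B=p_I\,\{[r+(1-2r)x]v-x\}\qquad & \text{on IU--NT, where } q=1-x.
\end{array}
\]
The first two expressions never vanish. The last two vanish exactly when Eqs.~\eqref{eq:itnu} and \eqref{eq:iunt} hold, respectively.

If $r\le1/2$, the left-hand side of Eq.~\eqref{eq:itnu} is at most $x<1$. If $r>1/2$, it increases strictly from $0$ at $x=0$ to a value above $1$ at $x=1$. Indeed, $xv(x)=\mathbb Ef(M)/N_I$ is nondecreasing in $x$ because $f$ is nondecreasing. Finally, Eq.~\eqref{eq:iunt} is a polynomial equation that fails at $x=0$, so it has finitely many solutions. \hfill$\blacksquare$

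\section{Stability: Proof of Theorem~\ref{thm}(c)}\label{app:stab}

We use the standard notion of a transversal eigenvalue \cite{HS}. Let $s$ be absent at an equilibrium $y^*$, and let $\delta$ be its payoff minus the common payoff of the strategies present. Then $g_s(y^*)=\phi(\delta)$. The equation for $y_s$ linearises to $\dot y_s=\phi(\delta)y_s$, so $\phi(\delta)$ is an eigenvalue of the Jacobian.

\textit{(Proof of instability):}
If $\delta>0$, this eigenvalue is positive. Moreover, $g_s$ exceeds a positive constant in a neighbourhood of $y^*$, so every trajectory with $y_s>0$ leaves that neighbourhood. Hence $y^*$ is unstable. Each equilibrium in question has such an absent strategy:
\begin{itemize}
\item $iu$ at IT and inside the IT--NU edge, and $nu$ inside the IU--NT edge, with $\delta=B>0$;
\item $nu$ at IU, with $\delta=-A=p_I>0$;
\item $iu$ on the NT--NU edge where $y_{nu}<r/(1+r)$, with $\delta=A>0$.
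\end{itemize}

\textit{(Proof of stability):}
At $y^*\in E$, both $it$ and $iu$ are absent and have $\delta=A<0$. Two eigenvalues therefore equal $\phi(A)<0$. The third belongs to the direction along the edge of equilibria and is $0$.

Choose $\varepsilon>0$ and a ball around $y^*$ in $\triangle^3$ on which $g_{it},g_{iu}\le-\varepsilon$. In this ball $\dot x\le-\varepsilon x$, so Eq.~\eqref{eq:speed} gives $\|\dot y\|_1\le-(\Lambda/\varepsilon)\dot x$. As long as a trajectory stays in the ball, it satisfies
\[
\|y(\tau)-y^*\|_1\le\|y(0)-y^*\|_1+\frac{\Lambda}{\varepsilon}\,x(0)
\le\left(1+\frac{\Lambda}{\varepsilon}\right)\|y(0)-y^*\|_1 .
\]
A trajectory that starts close enough to $y^*$ thus never leaves the ball, and the bound holds at all times. This is Lyapunov stability. \hfill$\blacksquare$

\end{document}
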